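# Exact Threshold on the Forcing Function of Direct Search under Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how much decrease a directional direct-search method must demand in order to minimize every convex function with Lipschitz continuous gradient, when nothing is assumed about level sets. For a mildly regular forcing function $\rho$ and $n\ge 3$ variables, the function values are guaranteed to converge to the infimum if and only if

$$\int_0^1\left(\frac{\rho(t)}{t^2}\right)^{\frac{n-1}{n+1}}\frac{dt}{t}=\infty .$$

For $n\le 2$ they always do.

In particular, $\rho(t)=\mathcal Ct^p$ is adequate in all dimensions exactly when $p\le2$. For each $p>2$ we construct a smooth convex function of four variables, having minimizers, on which coordinate search fails under every polling strategy. We also prove that rotating the poll directions at random removes the threshold.

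**Keywords:** Derivative-free optimization, direct search, sufficient decrease, forcing function, convexity, unbounded level sets.

## 1 Introduction

In this paper we study direct search for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and has a Lipschitz continuous gradient. Given a step size $\alpha$, the method samples $f$ along a few directions and moves only if it gains more than $\rho(\alpha)$. The classical theory [5, 11] asks little of the forcing function $\rho$: any positive, nondecreasing $\rho(t)=o(t)$ drives the gradient to zero along a subsequence, provided $f$ is bounded below.

The choice of $\rho$ is known to affect worst case complexity (WCC) bounds. Vicente [17] obtained such bounds for $\rho(t)=\mathcal Ct^p$, $p>1$. Dodangeh and Vicente [6] improved them for convex functions and proved, for every $p>1$, a global rate on the function values. Their analysis requires that

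$$R=\sup\{\operatorname{dist}(y,X_*^f): f(y)\le f(x_0)\} \tag{2}$$

be finite, $X_*^f$ being the solution set. They point out that the gradient method needs no such hypothesis (see [14]), and they close with a function, $\sqrt{x^2+y^2}-x$, for which $R=\infty$. The later treatments by Konečný and Richtárik [12] and by Dzahini, Rinaldi, Royer, and Zeffiro [8] take $p=2$, and their arguments also involve the size of the initial level set.

These results suggest that $\rho$ influences only the speed of the method. We ask whether it can also influence the limit: *for which forcing functions does direct search minimize every smooth convex function?*

Vanishing gradients do not settle this, since an unbounded stationary sequence of a convex function need not be minimizing; see Auslender and Crouzeix [3] and Todd [16]. Wei, Qi, and Jiang [18] excluded such false convergence for a class of gradient-based descent methods. The case $p\le2$ is close in spirit to their work and is the easy part of our question.

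We give an exact answer in terms of

$$I_n(\rho)=\int_0^1\left(\frac{\rho(t)}{t^2}\right)^{\frac{n-1}{n+1}}\frac{dt}{t}. \tag{3}$$

Failure is possible if and only if $n\ge3$ and $I_n(\rho)<\infty$. The threshold depends on the dimension. For example, $t^2/\ln^2(e+1/t)$ always works with three variables but can fail with four. For $p>2$, failure occurs already for coordinate search with complete polling. As a consequence, when $p>2$ the constant $R$ in the rate of [6] cannot be replaced by the initial distance to the solution, however much the rate is weakened.

Earlier negative results are of a different kind. Audet [2] showed that the conclusions of the pattern search theory cannot be strengthened. Huang and Zhang [10] proved that the probabilistic method of [9] can stall on convex functions when it draws too few directions. Bolte and Pauwels [4] built coercive convex functions on which the iterates of several descent methods do not converge. In our examples the poll sets consist of an orthonormal basis and its negative, the objective is convex and has minimizers, and the function values have the wrong limit.

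The paper is organized in the following way. Section 2 presents the algorithm and the known facts we use. Section 3 proves that divergence of (3) is sufficient, and Section 4 that it is necessary. Coordinate search is treated in Section 5 and random rotations in Section 6. Section 7 concludes. We write $\mathcal F^1_\nu(\mathbb R^n)$ for the convex functions on $\mathbb R^n$ with $\nu$-Lipschitz gradient. Norms are Euclidean unless marked otherwise, and $V_m$ is the volume of the unit ball of $\mathbb R^m$, with $V_0=1$. Constants hidden in $\mathcal O(\cdot)$ do not depend on the running indices.

## 2 Direct search and its known properties

Call a point $x$ *acceptable* at iteration $k$ if $f(x)<f(x_k)-\rho(\alpha_k)$. We work with the framework of [5, 6].

**Algorithm 2.1 (Direct search with sufficient decrease)**

**Initialization.** Select $x_0$, $\alpha_0>0$, and $0<\beta_1\le\beta_2<1\le\gamma$.

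**For** $k=0,1,2,\ldots$

1. **Search step (optional):** Examine finitely many points. If one is acceptable, take it as $x_{k+1}$ and go to Step 3.
2. **Poll step:** Select a finite set $D_k$ of directions. If some of the points $x_k+\alpha_kd$, $d\in D_k$, are acceptable, take one of them as $x_{k+1}$. If none is, let $x_{k+1}=x_k$.
3. **Step size update:** The iteration is successful if a point was accepted, and then $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. Otherwise $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.

Polling is *opportunistic* if it takes the first acceptable point in some order, and *complete* if it takes the best one. The *basic version with parameters* $(\beta,\gamma)$ has no search step, and multiplies the step size by $\gamma$ after a success and by $\beta$ otherwise.

**Assumption 2.1** *There are positive constants $\kappa$, $d_{\min}$, $d_{\max}$ such that, for all $k$:*

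- *$d_{\min}\le\|d\|\le d_{\max}$ for all $d\in D_k$;*
- *for every $v\neq0$, some $d\in D_k$ satisfies $\langle v,d\rangle\ge\kappa\|v\|\|d\|$;*
- *an accepted search point lies within distance $d_{\max}\alpha_k$ of $x_k$.*

The first two requirements are standard. We explain in Section 4 why the search step has to be restricted.

**Assumption 2.2** *The function $\sigma(t)=\rho(t)/t$ is positive and nondecreasing on $(0,\infty)$, tends to zero as $t\downarrow0$, and satisfies $\sup_{0<t\le1}\sigma(2t)/\sigma(t)<\infty$.*

This covers $\mathcal Ct^p$ for $p>1$ and $t^2/\ln^b(e+1/t)$ for $b\ge0$. If $t_j=t_0\beta^j$ with $t_0>0$ and $\beta\in(0,1)$, then $\beta\sigma(t_{j+1})/t_{j+1}\le\sigma(t)/t\le\beta^{-1}\sigma(t_j)/t_j$ on $[t_{j+1},t_j]$. Hence

$$I_n(\rho)<\infty\quad\Longleftrightarrow\quad\sum_j\left(\frac{\sigma(t_j)}{t_j}\right)^{\frac{n-1}{n+1}}<\infty. \tag{4}$$

Let $\mathcal S$ be the set of successful iterations. We need two classical facts.

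**Lemma 2.1** ([5, 11]) *Let Assumptions 2.1 and 2.2 hold and $f\in\mathcal F^1_\nu(\mathbb R^n)$. If $\{f(x_k)\}$ is bounded below, then $\sum_{k\in\mathcal S}\rho(\alpha_k)<\infty$ and $\alpha_k\to0$. Moreover, at every unsuccessful iteration,*

$$\kappa\|\nabla f(x_k)\|\le\frac{\nu d_{\max}}2\,\alpha_k+\frac{\sigma(\alpha_k)}{d_{\min}}. \tag{5}$$

We say that $\rho$ is *safe in dimension $n$* if $f(x_k)\to\inf f$ for every $\nu>0$, every $f\in\mathcal F^1_\nu(\mathbb R^n)$, and every run of Algorithm 2.1 satisfying Assumption 2.1. The infimum need not be attained or finite.

## 3 Convergence of function values

We will examine a run that fails and deduce that $n\ge3$ and $I_n(\rho)<\infty$. The hypotheses are gathered below; the normalization of $f(0)$ is obtained by a translation.

**Assumption 3.1** *Assumptions 2.1 and 2.2 hold, $f\in\mathcal F^1_\nu(\mathbb R^n)$, and $f_\infty=\lim_k f(x_k)>\inf f$. The origin is placed so that $f(0)=f_\infty-2\Delta$ with $\Delta>0$.*

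For each integer $j\ge0$ with $2^{-j}\le\alpha_0$, let $k_j$ be the first $k$ such that $\alpha_{k+1}<2^{-j}$. This iteration is unsuccessful, $k_j\to\infty$, and

$$\alpha_k\ge2^{-j}\ \text{ for all }k\le k_j,\qquad \alpha_{k_j}<2^{-j}/\beta_1. \tag{6}$$

Put $y_j=x_{k_j}$, $r_j=\|y_j\|_\infty$, and $\sigma_j=\sigma(2^{-j})$. Convexity gives

$$\langle\nabla f(y_j),y_j\rangle\ge f(y_j)-f(0)\ge2\Delta. \tag{7}$$

Since $\nabla f(y_j)\to0$ by (5), we have $r_j\to\infty$. Therefore the sets

$$J_s=\{j:2^s\le r_j<2^{s+1}\}$$

are finite. We start by bounding how far the iterates can travel on a finite amount of decrease.

**Lemma 3.1** *Let Assumption 3.1 hold. There is a nonnegative summable sequence $\{c_s\}$ such that $2^s\sigma_j\le c_s$ for all large $s$ and all $j\in J_s$. In particular, $\sigma_jr_j\to0$.*

**Proof.** Let $\Lambda_k=\sum_{i\in\mathcal S,\,i<k}\alpha_i$. Then $r_j\le\|x_0\|+d_{\max}\Lambda_{k_j}$, so $\Lambda_k\to\infty$. Define $\psi$ on $[0,\infty)$ by $\psi=\sigma(\alpha_k)$ on $[\Lambda_k,\Lambda_{k+1})$, $k\in\mathcal S$. Its integral is $\sum_{k\in\mathcal S}\rho(\alpha_k)<\infty$, so the numbers

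$$c_s=4d_{\max}\int_{2^{s-2}/d_{\max}}^{2^{s-1}/d_{\max}}\psi$$

are summable. If $2^{s-1}\ge\|x_0\|$ and $j\in J_s$, then $\Lambda_{k_j}\ge2^{s-1}/d_{\max}$. By (6), $\psi\ge\sigma_j$ on $[0,\Lambda_{k_j})$. Thus $c_s\ge2^s\sigma_j$. □

Next we show that the level sets bend sharply near $y_j$: they have two normals there that make a definite angle.

**Lemma 3.2** *Let Assumption 3.1 hold. There are $c>0$, an index $j_0$, and unit vectors $u_j,u_j'$ ($j\ge j_0$) such that $\|u_j-u_j'\|\ge\kappa/2$ and, for $u\in\{u_j,u_j'\}$,*

$$\langle u,y_j\rangle\ge c\,2^j,\qquad\langle u,y_i\rangle\le2\langle u,y_j\rangle\quad\text{for all }i\ge j_0. \tag{8}$$

**Proof.** Write $y=y_j$, $\alpha=\alpha_{k_j}$, and $g=\nabla f(y)$. By (6) and Assumption 2.2, $\sigma(\alpha)=\mathcal O(\sigma_j)$. Lemma 3.1 then gives $\sigma(\alpha)\|y\|\to0$, and (7) gives $\sigma(\alpha)/\|g\|\to0$. The last term of (5) can thus be absorbed into the left-hand side, and $\|g\|=\mathcal O(2^{-j})$.

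Take $d\in D_{k_j}$ with $\langle g,d\rangle\le-\kappa\|g\|\|d\|$. Set $y'=y+\alpha d$ and $g'=\nabla f(y')$. Then $\|g'\|\le\|g\|+\nu\alpha d_{\max}=\mathcal O(2^{-j})$. As the iteration is unsuccessful, $f(y')\ge f(y)-\rho(\alpha)$. For every $w$ it follows that

$$\langle g',w-y\rangle=\langle g',w-y'\rangle+\alpha\langle g',d\rangle\le f(w)-f(y)+\rho(\alpha)+\alpha d_{\max}\|g'\|.$$

Hence, for large $j$, both $h=g$ and $h=g'$ satisfy

$$\langle h,w-y\rangle\le f(w)-f_\infty+\Delta/2\quad\text{for all }w.$$

The choice $w=0$ yields $\langle h,y\rangle\ge\Delta$. The choice $w=y_i$, with $i$ so large that $f(y_i)\le f_\infty+\Delta/2$, yields $\langle h,y_i\rangle\le\langle h,y\rangle+\Delta\le2\langle h,y\rangle$. So (8) holds for $u_j=g/\|g\|$ and $u'_j=g'/\|g'\|$.

Finally, $\alpha\langle g',d\rangle\ge f(y')-f(y)\ge-\rho(\alpha)$ and $\|g'\|\ge\Delta/\|y\|$. Therefore

$$\left\langle u_j'-u_j,\frac d{\|d\|}\right\rangle\ge\kappa-\frac{\sigma(\alpha)\|y\|}{\Delta d_{\min}}\ge\frac\kappa2$$

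for large $j$. □

The two lemmas already imply $2^j\sigma_j\to0$, which rules out failure for $\rho(t)=\mathcal Ct^p$ with $p\le2$. To reach the exact threshold we count how many sharp bends fit in a space of given dimension. The sequences in the next lemma are convexly separated in the sense of [1], with two separating directions instead of one. Moving out to distance one along normals is a device from Dudley's work on approximating convex bodies [7].

**Lemma 3.3** *Let $\{z_s\}$ be an infinite bounded sequence in $\mathbb R^m$. Suppose there are $\kappa'>0$, numbers $\delta_s>0$, and unit vectors $v_s,v_s'$ with $\|v_s-v_s'\|\ge\kappa'$ such that*

$$\langle v,z_s-z_{s'}\rangle\ge\delta_s\quad\text{for all }s'>s \tag{9}$$

*when $v\in\{v_s,v_s'\}$. Then $m\ge2$ and $\sum_s\delta_s^{m/2}<\infty$.*

**Proof.** The vectors $v_s,v_s'$ are distinct and, by (9), not opposite. So they are linearly independent and $m\ge2$. The $\delta_s$ are bounded, and after rescaling we may assume $\delta_s\le1$.

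Let $\Gamma_s$ be the shorter great-circle arc from $v_s$ to $v_s'$. Its length is at least $\kappa'$. Each $v\in\Gamma_s$ equals $av_s+bv_s'$ with $a,b\ge0$ and $a+b\ge1$, and hence satisfies (9). Define

$$E_s=\left\{z_s+\tau v+w:\ v\in\Gamma_s,\ \ 1-\delta_s<\tau\le1-\tfrac{\delta_s}2,\ \ w\perp v_s,v_s',\ \ \|w\|^2\le\tfrac{\delta_s}2\right\}.$$

A point $x=z_s+\tau v+w\in E_s$ satisfies $\|x-z_s\|\le1$, whereas for $s'>s$

$$\|x-z_{s'}\|\ge\langle v,x-z_{s'}\rangle\ge\delta_s+\tau>1.$$

Thus the sets $E_s$ are disjoint, and they lie in a bounded region. Using polar coordinates in the plane of $v_s,v_s'$,

$$\operatorname{vol}(E_s)\ge\kappa'\,\frac{\delta_s}8\,V_{m-2}\left(\frac{\delta_s}2\right)^{\frac{m-2}2}.$$

Summing over $s$ finishes the proof. □

We can now prove the first half of the characterization.

**Theorem 3.1** *Let Assumption 2.2 hold. If $n\le2$ or $I_n(\rho)=\infty$, then $\rho$ is safe in dimension $n$.*

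**Proof.** Suppose that some run fails, so that Assumption 3.1 holds. We consider only large $s$ with $J_s\ne\emptyset$, and set

$$j(s)=\max J_s,\qquad z_s=y_{j(s)}/r_{j(s)},\qquad\delta_s=2^{j(s)-s}.$$

Assign to each $z_s$ a facet of the cube $[-1,1]^n$ containing it. Split the indices $s$ into at most $6n$ classes, according to this facet and to the residue of $s$ modulo 3. At least one class is infinite.

Fix any infinite class. After a signed permutation of the coordinates, its points have the form $z_s=(\bar z_s,1)$. If $s<s'$ belong to the class, then $r_{j(s')}\ge4r_{j(s)}$. For $u\in\{u_{j(s)},u'_{j(s)}\}$, inequalities (8) give $\langle u,z_{s'}\rangle\le\frac12\langle u,z_s\rangle$, and so

$$\langle u,z_s-z_{s'}\rangle\ge\tfrac12\langle u,z_s\rangle\ge\tfrac c4\,\delta_s. \tag{10}$$

In particular the $z_s$ are distinct, which excludes $n=1$. Also, $\langle u,z_s\rangle\to0$ for both choices of $u$. Otherwise (10) would produce infinitely many points of the cube with mutual distances bounded away from zero.

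Let $\bar u$ consist of the first $n-1$ components of $u$. By (10), $\bar u\ne0$, and $v=\bar u/\|\bar u\|$ satisfies $\langle v,\bar z_s-\bar z_{s'}\rangle\ge c\delta_s/4$. Let $v_s,v_s'$ be the two unit vectors obtained in this way.

To see that they stay apart, consider the linear map $T_sv=(v,-\langle v,\bar z_s\rangle)$. We have $T_s\bar u=u-\langle u,z_s\rangle e_n$, and therefore $u-T_sv/\|T_sv\|\to0$. Since $\|v\|\le\|T_sv\|\le\sqrt n\|v\|$, the map $v\mapsto T_sv/\|T_sv\|$ is $\sqrt n$-Lipschitz on the unit sphere. Lemma 3.2 now gives $\|v_s-v_s'\|\ge\kappa/(4\sqrt n)$ for large $s$.

Applying Lemma 3.3 with $m=n-1$ to each infinite class, we conclude that

$$n\ge3\qquad\text{and}\qquad\sum_s\delta_s^{(n-1)/2}<\infty.$$

Let $q=(n-1)/(n+1)$, so that $q/(1-q)=(n-1)/2$. By Lemma 3.1, $2^j\sigma_j\le2^{j-s}c_s$ for $j\in J_s$. Summing a geometric series over $j\le j(s)$ and then using Hölder's inequality,

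$$\sum_s\sum_{j\in J_s}(2^j\sigma_j)^q\le\frac{\sum_s(c_s\delta_s)^q}{1-2^{-q}}\le\frac{\big(\sum_sc_s\big)^q\big(\sum_s\delta_s^{(n-1)/2}\big)^{1-q}}{1-2^{-q}}<\infty.$$

The left-hand side omits only finitely many $j$, so $I_n(\rho)<\infty$ by (4). □

## 4 Sharpness of the integral condition

The hypotheses of this section are the following.

**Assumption 4.1** *Assumption 2.2 holds, $n\ge3$, and $I_n(\rho)<\infty$. The constants $\nu>0$, $\alpha_0>0$, and $\beta\in(0,1)$ are arbitrary.*

Put $t_j=\alpha_0\beta^j$ and $\delta_j=(\sigma(t_j)/t_j)^{2/(n+1)}$. By (4),

$$\sum_j\delta_j^{(n-1)/2}=\sum_j\frac{\sigma(t_j)}{t_j\delta_j}<\infty. \tag{11}$$

We first prove a counterpart to Lemma 3.3.

**Lemma 4.1** *Let Assumption 4.1 hold. There is $j_1$ such that, for $j\ge j_1$, one has $\delta_j\le1$ and can find $b_j\in[1,3]$ and $u_j,\theta_j\in\mathbb R^{n-2}$ with $\|u_j\|=1$, $\|\theta_j\|\le3$, and*

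$$\langle u_j,\theta_j\rangle=b_j+\delta_j,\qquad\langle u_i,\theta_j\rangle\le b_i\quad(j_1\le i<j).$$

**Proof.** In $\mathbb R^{n-2}$, a cap of height $\delta\le1$ of a ball with radius in $[2,3]$ lies in a cylinder of height $\delta$ and radius $\sqrt{6\delta}$. Its volume is thus at most $V_{n-3}6^{(n-3)/2}\delta^{(n-1)/2}$. By (11), we can choose $j_1$ so that $\delta_j\le1$ for $j\ge j_1$ and these bounds, for $\delta=\delta_j$ and $j\ge j_1$, add up to at most $V_{n-2}(3^{n-2}-2^{n-2})$.

Let $K_{j_1}$ be the closed ball of radius 3 about the origin. Given $K_j$, let $\theta_j$ be a point of largest norm in it, and set

$$u_j=\theta_j/\|\theta_j\|,\qquad b_j=\|\theta_j\|-\delta_j,\qquad K_{j+1}=\{\theta\in K_j:\langle u_j,\theta\rangle\le b_j\}.$$

The part removed lies in a cap of height $\delta_j$ of the ball of radius $\|\theta_j\|$. By induction, every $K_j$ has at least the volume of the ball of radius 2, so $2\le\|\theta_j\|\le3$. All the claims follow. □

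Fix a convex $C^\infty$ function $\phi$ with $\phi(s)=0$ for $s\le0$ and $\phi(s)=s-1$ for $s\ge2$. Then $0\le\phi'\le1$ and $\phi(s)\ge s-1$. Write $x=(y,z)$ with $y=(w,\tau)\in\mathbb R^{n-2}\times\mathbb R$ and $z\in\mathbb R$. Define

$$F(w,\tau)=\varepsilon\sum_{j\ge j_1}t_j\,\phi(\langle u_j,w\rangle-b_j\tau),\qquad f(y,z)=F(y)+\frac\nu2z^2. \tag{12}$$

The series and all its derivatives converge locally uniformly. So $f$ is convex and $C^\infty$, and $f\ge0=f(0)$.

On the ray $\mathcal R_j=\{\tau(\theta_j,1):\tau\ge0\}$, the terms with index below $j$ have zero gradient, by Lemma 4.1. Hence $\|\nabla F\|\le\sqrt{10}\,\varepsilon t_j/(1-\beta)$ there. We fix $\varepsilon>0$ so small that this bound is at most $\nu t_j/(4n)$ and that $\nabla F$ is Lipschitz with constant $\nu/(4n)$. Then $f\in\mathcal F^1_\nu(\mathbb R^n)$ and

$$\|\nabla F(y)\|\le\frac{\nu t_j}{2n}\quad\text{whenever }\operatorname{dist}(y,\mathcal R_j)\le t_j. \tag{13}$$

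The iterates will pass from one ray to the next along the following curves.

**Lemma 4.2** *Let Assumption 4.1 hold. There is $C_1$ with the following property. Any $y,y'$ with $F(y),F(y')\in[1,2]$ are joined by a curve, parametrized on $[0,1]$ with Lipschitz constant $C_1(1+\|y\|+\|y'\|)$, along which $F$ is an affine function of the parameter.*

**Proof.** For $\lambda\in[0,2]$ let $\Phi(w,\lambda)=\min\{\tau:F(w,\tau)\le\lambda\}$. We have $F(w,\tau)=0$ for $\tau\ge\|w\|$. The first term of (12) shows that $F(w,\tau)\le2$ implies $\tau\ge-\|w\|-C_0$, where $C_0=1+2/(\varepsilon t_{j_1})$. So $\Phi$ is well defined, and

$$-\|w\|-C_0\le\Phi(w,\lambda)\le\|w\|,\qquad F(w,\Phi(w,\lambda))=\lambda.$$

The convex function $F(w,\cdot)$ is eventually zero, so it is strictly decreasing where it is positive. Thus every point where $F=\lambda\in[1,2]$ has the form $(w,\Phi(w,\lambda))$.

Since $b_j\ge1$, we have $F(w',\tau+\|w-w'\|)\le F(w,\tau)$, so $\Phi$ is 1-Lipschitz in $w$. In $\lambda$ it is convex and nonincreasing, and hence Lipschitz on $[1,2]$ with constant $\Phi(w,0)-\Phi(w,1)\le2\|w\|+C_0$. It suffices to move $(w,\lambda)$ affinely between its values at $y$ and $y'$, and to take the curve $(w,\Phi(w,\lambda))$. □

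**Theorem 4.1** *Let Assumption 4.1 hold and let $f$ be given by (12). There are a point $x_0$ and orthogonal matrices $Q_k$ such that the basic version with parameters $(\beta,1)$, polling the columns of $D_k=[Q_k\ {-Q_k}]$ opportunistically from left to right, satisfies $f(x_k)\ge1+\min f$ for all $k$.*

**Proof.** We first build a curve that will carry the iterates. On $\mathcal R_j$ we have $F(0)=0$ and $F(\tau\theta_j,\tau)\ge\varepsilon t_j(\tau\delta_j-1)$. So there is a constant $C_2$ such that, for every $j\ge j_1$ and $\lambda\in[1,2]$, some $y\in\mathcal R_j$ satisfies

$$F(y)=\lambda,\qquad C_1(1+\|y\|)\le L_j:=\frac{C_2}{t_j\delta_j}.$$

The numbers $\mu_j=2\sigma(t_j)(L_{j-1}+L_j)$ are summable, by (11) and $\sigma(t_j)\le\sigma(t_{j-1})$. Choose $J\ge j_1$ with $\sum_{j>J}\mu_j\le1$. For $j\ge J$, let $y(j)\in\mathcal R_j$ be a point as above with $\lambda=1+\sum_{i>j}\mu_i$.

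Join consecutive points by Lemma 4.2, obtaining a curve $y(s)$, $s\ge J$. On $[j-1,j]$ its Lipschitz constant is at most $L_{j-1}+L_j$, and $F$ decreases at rate $\mu_j$. As $\sigma$ is nondecreasing,

$$F(y(s))-F(y(s'))\ge2\sigma(t_j)\|y(s)-y(s')\|\qquad(J\le s\le s'\le j). \tag{14}$$

Next we describe how to make an iteration unsuccessful. Let $\bar Q$ be an orthogonal matrix with last row $(1,\ldots,1)/\sqrt n$. If $x=(y,0)$ and $\|\nabla F(y)\|\le\nu\alpha/(2n)$, then every column $d$ of $[\bar Q\ {-\bar Q}]$ satisfies

$$f(x+\alpha d)\ge f(x)-\alpha\|\nabla F(y)\|+\frac{\nu\alpha^2}{2n}\ge f(x). \tag{15}$$

Start at $x_0=(y(J),0)$ and use $Q_k=\bar Q$ for $k\le J$. By (13) and (15), these iterations are unsuccessful. Suppose now that $\alpha_k=t_j$ with $j>J$, and that $x_k=(y(s),0)$ with $s\le j$.

- If $\|y(s)-y(j)\|\le t_j$, use $Q_k=\bar Q$. The iteration is unsuccessful by (13) and (15).
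- Otherwise, there is $s'\in(s,j)$ with $\|y(s')-y(s)\|=t_j$. Use any $Q_k$ with first column $(y(s')-y(s),0)/t_j$. By (14), the first poll point gains at least $2\rho(t_j)$, so $x_{k+1}=(y(s'),0)$.

In both cases the next iteration is again of the assumed form. All iterates thus lie on the curve, where $f\ge1$. □

Theorems 3.1 and 4.1 together answer our question.

**Corollary 4.1** *Under Assumption 2.2, $\rho$ is safe in dimension $n$ if and only if $n\le2$ or $I_n(\rho)=\infty$. In particular, for $n\ge3$:*

- *$\mathcal Ct^p$, with $p>1$, is safe if and only if $p\le2$;*
- *$t^2/\ln^b(e+1/t)$, with $b\ge0$, is safe if and only if $b\le\frac{n+1}{n-1}$.*

The construction also explains the last item of Assumption 2.1. Build (12) with $\delta_j=2^{-j}$ and take $\mu_j=2\rho(t_j)$, which is always summable. An unrestricted search step could jump from $(y(j-1),0)$ to $(y(j),0)$, and then no forcing function would be safe for $n\ge3$.

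## 5 Failure of coordinate search when $p>2$

The directions in Theorem 4.1 were tailored to the function. For powers $p>2$, neither this nor a special polling order is needed.

**Assumption 5.1** *Let $\rho(t)=\mathcal Ct^p$ with $p>2$ and $\mathcal C>0$. Let $\nu,\alpha_0>0$, $\beta\in(0,1)$, and $\gamma\in\{1,\beta^{-1},\beta^{-2},\ldots\}$. Consider the basic version with parameters $(\beta,\gamma)$ in $\mathbb R^4$, with $D_k=[I\ {-I}]$.*

The iterates will follow a staircase that uses the coordinates in turn. This recalls Powell's nonconvex example for exact coordinate minimization [15], although our path escapes to infinity. Indices of coordinate vectors are read modulo 4, so $e_{j+4}=e_j$.

Let $t_j=\alpha_0\beta^j$. Since $p>2$, we can fix $b$ and $B$ with

$$\beta^{-p/2}<b<B<\beta^{1-p}. \tag{16}$$

Choose $s_0,s_1,\ldots$ recursively so that $|s_j-(B^j-b^j)|\le\alpha_0$ and $\ell_j=s_{j+4}-s_j$ is an integer multiple of $t_j$. For large $j$, both $s_j$ and $\ell_j$ are positive and of exact order $B^j$. Define

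$$v_j=\sum_{i=j}^{j+3}s_ie_i,\qquad\tau_j=\frac{\sigma(t_j)}\beta,\qquad\lambda_j=1+\sum_{i\ge j}\tau_i\ell_i.$$

Then $v_{j+1}=v_j+\ell_je_j$. By (16), $\tau_jB^j$ decays geometrically, so $\lambda_j$ is finite and tends to 1.

Let $\vartheta=\ln b/\ln B\in(0,1)$ and $\chi(u)=b^u-\vartheta B^u$. As $\chi'(u)=(b^u-B^u)\ln b$, this function increases for $u<0$ and decreases for $u>0$. Fix $K>0$ such that $K(\chi(0)-\chi(u))\ge2$ whenever $|u|\ge4$. Since $\chi(-4)>0$, also $K\chi(0)\ge2$. The numbers

$$\xi_i=K\,\frac{b^{-i-1}-\vartheta B^{-i-1}}{B-b},\qquad\zeta_i=K\,\frac{Bb^{-i-1}-\vartheta bB^{-i-1}}{B-b}$$

are positive and of exact order $b^{-i}$. They satisfy $B\xi_i-\zeta_i=-K\vartheta B^{-i-1}$ and $\zeta_i-b\xi_i=Kb^{-i-1}$. Hence, uniformly in $l$,

$$\xi_is_{l+2}-\zeta_is_{l+1}=K\chi(l-i)+\mathcal O(b^{-i}). \tag{17}$$

Finally, set

$$a_i=\xi_ie_{i+2}-\zeta_ie_{i+1},\qquad g_i=a_i-\tau_{i-1}e_{i-1}-\tau_ie_i,\qquad A_i(x)=\lambda_i+\langle g_i,x-v_i\rangle.$$

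**Lemma 5.1** *Let Assumption 5.1 hold. For all sufficiently large $i$ and $j$,*

$$A_i(0)\le0,\qquad A_i(v_j)=\lambda_j\ \text{ if }|i-j|\le1,\qquad A_i(v_j)\le0\ \text{ if }|i-j|\ge2.$$

**Proof.** The equalities follow from $v_{j+1}-v_j=\ell_je_j$ and $\lambda_j-\lambda_{j+1}=\tau_j\ell_j$. If $x$ has nonnegative components, then

$$A_i(x)\le\lambda_i+\tau_{i-1}s_{i+3}+\tau_is_i+\langle a_i,x-v_i\rangle,$$

and the sum of the first three terms tends to 1. It is therefore enough to show that $\langle a_i,x-v_i\rangle\le-2+\mathcal O(b^{-i})$ at the remaining points.

For $x=0$ this follows from (17) with $l=i$ and from $K\chi(0)\ge2$. For $x=v_j$, take $l\equiv i\pmod4$ with $l-1\le j\le l+2$. The component of $v_j$ along $e_{i+2}$ is $s_{l+2}$. Its component along $e_{i+1}$ is $s_{l+1}$ if $j\le l+1$, and $s_{l+1}+\ell_{l+1}$ if $j=l+2$. When $l\ne i$, (17) gives

$$\langle a_i,v_j-v_i\rangle\le K(\chi(l-i)-\chi(0))+\mathcal O(b^{-i})\le-2+\mathcal O(b^{-i}).$$

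When $l=i$, the only case left is $j=i+2$. There $\langle a_i,v_j-v_i\rangle=-\zeta_i\ell_{i+1}$, which tends to $-\infty$ because $B>b$. □

**Theorem 5.1** *Let Assumption 5.1 hold. There are $f\in\mathcal F^1_\nu(\mathbb R^4)$, with $\min f=f(0)=0$, and a starting point such that at most one poll point is acceptable at each iteration. The iterates are thus the same for all polling strategies, and they satisfy*

$$\nabla f(x_k)\to0,\qquad f(x_k)\to1.$$

**Proof.** Let $\epsilon_j=\max\{\|g_j\|^2,\|g_{j+1}\|^2\}/(2\nu)$. By (16), $\epsilon_j=\mathcal O(b^{-2j})=o(\rho(t_j))$. Choose $J\ge1$ so that Lemma 5.1 holds for $i,j\ge J$ and so that, for $j\ge J$, we have $\ell_j>0$ and

$$\epsilon_j<\min\{\beta^{-1}-1,\ 1-\beta^{p-2}\}\,\rho(t_j). \tag{18}$$

Define

$$h=\max\Big\{0,\ \sup_{i\ge J}A_i\Big\},\qquad f(x)=\min_y\Big\{h(y)+\frac\nu2\|x-y\|^2\Big\}.$$

The convex function $h$ is finite, because $A_i(0)\le0$ and the $g_i$ are bounded. Lemma 5.1 gives $h(0)=0$ and $h(v_j)=\lambda_j$ for $j\ge J$. By convexity, $h=A_j=A_{j+1}$ on the segment $[v_j,v_{j+1}]$. The Moreau envelope $f$ belongs to $\mathcal F^1_\nu(\mathbb R^4)$ [13], and its definition gives

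$$0\le f\le h,\qquad f\ge\max\{A_j,A_{j+1}\}-\epsilon_j. \tag{19}$$

Consider a point $x$ of $P_j=\{v_j+mt_je_j:m=0,1,\ldots,\ell_j/t_j-1\}$. By (19) and (18),

$$f(x)-f(x+t_je_j)\ge\tau_jt_j-\epsilon_j=\beta^{-1}\rho(t_j)-\epsilon_j>\rho(t_j). \tag{20}$$

To examine the other poll points, let $M(d)=\max\{\langle g_j,d\rangle,\langle g_{j+1},d\rangle\}$. In the basis $(e_j,e_{j+1},e_{j+2},e_{j+3})$,

$$g_j=(-\tau_j,\,-\zeta_j,\,\xi_j,\,-\tau_{j-1}),\qquad g_{j+1}=(-\tau_j,\,-\tau_{j+1},\,-\zeta_{j+1},\,\xi_{j+1}).$$

Thus $M(e_j)=-\tau_j=-\beta^{p-2}\sigma(t_{j-1})$ and $M(e_{j+1})\ge-\tau_{j+1}=-\beta^{p-2}\sigma(t_j)$, while $M(d)>0$ for the other six poll directions.

Suppose that either $t\ge t_{j-1}$, or $t=t_j$ and $d\ne e_j$. Then $M(d)\ge-\beta^{p-2}\sigma(t)$, and (19) and (18) give

$$f(x)-f(x+td)\le\epsilon_j-tM(d)\le\epsilon_j+\beta^{p-2}\rho(t)<\rho(t). \tag{21}$$

Start at $x_0=v_J$. All step sizes have the form $\alpha_0\beta^l$ with $l\in\mathbb Z$. Assume that $x_k\in P_j$ and $\alpha_k\ge t_j$, as is the case initially. By (21), the iterations are unsuccessful until the step size equals $t_j$. By (20) and (21), the only acceptable point is then $x_k+t_je_j$. It lies in $P_j$ or equals $v_{j+1}\in P_{j+1}$, and the argument repeats.

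The iterates therefore run through $P_J,P_{J+1},\ldots$, and (19) shows that $f(x_k)\to1$. Finally, $f-A_j+\epsilon_j$ is nonnegative, has a $\nu$-Lipschitz gradient, and is at most $\epsilon_j$ on $P_j$. So $\|\nabla f(x)-g_j\|^2\le2\nu\epsilon_j$ on $P_j$, and $\nabla f(x_k)\to0$. □

The example extends to $n>4$ by adding variables on which $f$ does not depend. It also has a consequence for functions with bounded level sets, to which the rate of [6] applies.

**Corollary 5.1** *Let Assumption 5.1 hold. There is $x_0\in\mathbb R^4$ such that, for every $N$, some strongly convex $f_N\in\mathcal F^1_\nu(\mathbb R^4)$ with minimizer $0$ satisfies $f_N(x_N)-f_N(0)\ge1$ under every polling strategy. Hence no WCC bound for function values can depend only on the accuracy, $\nu$, $n$, $\|x_0-x_*\|$, and the parameters of the algorithm.*

**Proof.** Take $f$ and $x_0$ from Theorem 5.1, with $\nu/2$ in place of $\nu$, and let $f_N=f+\frac\mu2\|\cdot\|^2$. The first $N$ iterations are decided by finitely many of the strict inequalities (20) and (21). For small $\mu\in(0,\nu/2]$ their outcomes do not change, so $f_N(x_N)\ge f(x_N)\ge1$. □

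## 6 Convergence under random rotations

By Theorem 5.1, shuffling the poll directions does not prevent failure. Rotating them does. The reason is that a fixed proportion of the acceptable directions yields a decrease that does not depend on $\rho$. Let $\pi_n$ be the uniform probability measure on the unit sphere of $\mathbb R^n$.

**Lemma 6.1** *Let $f$ be convex on $\mathbb R^n$, $n\ge3$. Suppose that $f(x)\ge f(0)+\Delta$ with $\Delta>0$, and that $r=\|x\|\ge4\alpha>0$. Let $\mathcal A$ be the set of unit vectors $d$ with $f(x+\alpha d)<f(x)-\rho(\alpha)$, and let*

$$\mathcal B=\{d\in\mathcal A:f(x+\alpha d)\le f(x)-\alpha\Delta/(2r)\}.$$

*Then $\pi_n(\mathcal B)\ge4^{-n}\pi_n(\mathcal A)$.*

**Proof.** We may assume $\rho(\alpha)<\alpha\Delta/(2r)$, since otherwise $\mathcal B=\mathcal A$. Put $v=-x/r$. Write a unit vector $d\ne\pm v$ as $d=v\cos\varphi+w\sin\varphi$, with $\varphi\in(0,\pi)$ and $w$ a unit vector orthogonal to $v$. Let $\varphi'=\frac14\min\{\varphi,\pi-\varphi\}$ and $d'=v\cos\varphi'+w\sin\varphi'$. Then $d'=ad+bv$, where

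$$a=\frac{\sin\varphi'}{\sin\varphi}=\frac1{4\cos\varphi'\cos2\varphi'}\in\left[\tfrac14,\tfrac25\right],\qquad b=\cos\varphi'-a\cos\varphi\in\left[\tfrac12,\tfrac75\right].$$

So $x+\alpha d'$ is a convex combination of $x+\alpha d$, $0$, and $x$, with weights $a$, $b\alpha/r$, and $1-a-b\alpha/r$. If $d\in\mathcal A$, convexity gives $f(x+\alpha d')\le f(x)-\alpha\Delta/(2r)$, and hence $d'\in\mathcal B$.

The surface element is $\sin^{n-2}\varphi\,d\varphi\,dw$. On each of the hemispheres $\varphi<\pi/2$ and $\varphi>\pi/2$, the map $d\mapsto d'$ is injective with Jacobian $a^{n-2}/4\ge4^{1-n}$. One of these hemispheres carries at least half the measure of $\mathcal A$, and the claim follows. □

**Theorem 6.1** *Let Assumption 2.2 hold and $f\in\mathcal F^1_\nu(\mathbb R^n)$. Let $D$ be a finite ordered set of unit vectors that positively spans $\mathbb R^n$. Run the basic version with $D_k=Q_kD$, where the $Q_k$ are independent and uniformly distributed orthogonal matrices. Let polling be complete, or opportunistic in the order of $D$. Then $f(x_k)\to\inf f$ almost surely.*

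**Proof.** Assumption 2.1 holds, so by Theorem 3.1 we may take $n\ge3$. Failure is a countable union of events of the form

$$E=\{f(x_k)\ge f(\bar x)+\Delta\ \text{ for all }k\},\qquad\Delta>0.$$

Fix one of them and translate $\bar x$ to the origin. On $E$, the iterates stay away from the origin and $\alpha_k\to0$. They are also unbounded, as shown after (7).

Let $G_k$ be the event that $f(x_k)\ge f(0)+\Delta$ and $\|x_k\|\ge4\alpha_k$. It is determined before $Q_k$ is drawn, and on $E$ it holds for all large $k$. Condition on a past for which $G_k$ holds, and apply Lemma 6.1 at $(x_k,\alpha_k)$. The iteration succeeds with probability at most $|D|\,\pi_n(\mathcal A)$. The first direction lies in $\mathcal B$ with probability $\pi_n(\mathcal B)$, and in that case $f$ decreases by at least $\alpha_k\Delta/(2\|x_k\|)$, a number smaller than $\Delta$. Therefore

$$\mathbb E\left[\mathbf 1_{G_k}\frac{\|x_{k+1}-x_k\|}{\|x_k\|}\right]\le\frac{2\cdot4^n|D|}\Delta\ \mathbb E\big[\mathbf 1_{G_k}\min\{f(x_k)-f(x_{k+1}),\Delta\}\big].$$

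The variable inside the expectation on the right is at most $\max\{f(x_k),f(0)\}-\max\{f(x_{k+1}),f(0)\}$, so the right-hand sides are summable. Almost surely on $E$, then, $\sum_k\|x_{k+1}-x_k\|/\|x_k\|<\infty$. This makes the iterates bounded, and so $E$ has probability zero. □

## 7 Conclusions

When the constant $R$ in (2) is finite, every power $p>1$ in the forcing function leads to the optimal value [6]. We have shown that, without this hypothesis, the forcing function decides whether problem (1) is solved at all. For $n\ge3$ the dividing line is the divergence of (3). Among powers, the usual choice $p=2$ is the least demanding test that remains safe. Beyond it, even coordinate search with complete polling can fail, and no bound on function values in terms of the initial distance survives, not even over strongly convex functions.

Our positive results are asymptotic and give no rate. The criterion is exact for the whole class described by Algorithm 2.1. For a single member of the class, such as coordinate search with $n\ge4$, we have located the threshold only among powers, and its position on the logarithmic scale remains open.
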